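# Optimal FDR-controlled selection of group-level simultaneous signals from independent or overlapping data sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Group knockoff statistics from several data sources can be combined to select signals that the sources share. The generalized simultaneous (GS) knockoff filter does this with false discovery rate (FDR) control, provided that the sources are independent and the combining function changes sign under every single swap. We remove both requirements and determine how much any combination can discover. Our procedure controls the group FDR in finite samples for signals present in at least $r$ of $K$ sources, under any pattern of sample overlap. We prove a finite-sample upper bound on the discoveries of every procedure with the same guarantee. When the groups are independent draws from an unknown distribution, our procedure attains this bound asymptotically. For independent sources, we also give a necessary and sufficient condition on the combining function, and show that the loss of power with growing $K$ is unavoidable.

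**Keywords:** FDR, Knockoffs, Overlapping samples, Partial conjunction, Replicability

## 1 Introduction

An association is more credible when it appears in several datasets. Often only summary statistics can be shared, and some datasets contain the same patients. This paper determines how such summaries should be combined when each dataset has been analyzed with group knockoffs.

### 1.1 The long COVID example

Wang et al. (2023) study risk factors for long COVID at four independent sites, each contributing one of two outcome definitions. They note two limitations of their GS knockoff method. Its power falls as datasets are added, and it does not cover several outcomes measured on the same patients.

The second restriction cannot simply be dropped. Suppose that two outcomes coincide and are analyzed with the same knockoffs. Their product statistic is then a square. If all $M\ge 1/q$ groups are null and there are no ties, the level-$q$ filter selects every group, and its FDR is one.

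### 1.2 Selecting group-level simultaneous signals

Write $[N]=\{1,\dots,N\}$. Dataset $k\in[K]$ has an outcome $Y^k$ and predictors $\mathbf X^k$ with groups $G_{k1},\dots,G_{kM}$. Its null set is
$$\mathcal H^k=\{j\in[M]: Y^k\perp\!\!\!\perp \mathbf X^k_{G_{kj}}\mid \mathbf X^k_{-G_{kj}}\}.$$
Fix $r\in[K]$. We look for groups that are non-null in at least $r$ datasets, which is the partial conjunction problem of Benjamini and Heller (2008). Let $\mathcal A$ be the collection of subsets of $[K]$ of size $K-r+1$, and put
$$\mathcal H=\bigcup_{A\in\mathcal A}\bigcap_{k\in A}\mathcal H^k,\qquad \mathrm{FDR}=\mathbb E\left[\frac{|\widehat S\cap\mathcal H|}{|\widehat S|\vee1}\right],$$
where $\widehat S$ is the selected set. The target level is $q\in(0,1)$. The union null of Wang et al. is the case $r=K$.

### 1.3 Related prior work

Knockoffs were introduced by Barber and Candès (2015), and extended to groups by Dai and Barber (2016) and to the Model-X setting by Candès et al. (2018). For independent datasets and $r=K$, Dai and Zheng (2023) and Wang et al. (2023) prove FDR control for every *one swap flip sign function* (OSFF). Li et al. (2022) treat general $r$ by applying Selective SeqStep+ to one partial conjunction $p$-value per feature. The joint mirror procedure (Deng et al., 2023) selects features whose evidence is positive in all studies, and uses those with exactly one negative study as controls. It requires each null coordinate to be conservative given all the others.

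For dependent studies, Gablenz and Sabatti (2025) combine knockoff e-values across outcomes. Dey et al. (2025) filter $p$-values that are independent within each study, under a condition on their distribution functions. Liu and Lin (2026) prove minimax properties of an error estimate for fixed rejection regions, with independent studies and asymptotic FDR control. To our knowledge, the largest number of discoveries attainable from the knockoff summaries has not been determined, even for two independent datasets.

We borrow several tools:

- Simultaneous bounds on false discoveries through exponential moments follow Katsevich and Ramdas (2020). Averaging dependent e-values follows Vovk and Wang (2021).
- Our null parts extend the largest null component of a mixture (Genovese and Wasserman, 2004), studied for symmetric components by Arias-Castro and Jiang (2021). Critical FDR levels appear in Chi (2007).
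- Lemma A.4 is the leave-one-out argument of Barber et al. (2020), under a tail condition of the kind used by Li and Zhang (2025).

### 1.4 Our contribution

- We prove finite-sample FDR control for every $r$ and every overlap pattern, with a combining rule chosen from the data.
- We determine the optimal rate of discovery among **all** procedures with this guarantee, and attain it without knowing the distribution. For $r=K$, we give matching non-asymptotic bounds that allow sparse signals and growing $K$.
- For independent datasets, we replace the OSFF condition by a weaker one, which is also necessary for fixed combining functions. This result contains the main theorem of Wang et al.
- We give a sharp bound showing that every valid procedure loses its power as imperfect datasets accumulate.

## 2 Group knockoff statistics for overlapping datasets

Dataset $k$ reports a pair $x_j^k=(Z_j^k,\widetilde Z_j^k)$, the importance of group $j$ and of its knockoff. These pairs form an $M\times K$ array with rows $x_j\in\mathcal X=(\mathbb R^2)^K$.

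**Definition 2.1 (Swapping).** The map $\sigma_k:\mathcal X\to\mathcal X$ exchanges the two entries of the $k$th pair. For $B\subseteq[K]$, $\sigma_B$ applies $\sigma_k$ for every $k\in B$.

We describe the overlap by fixed sets $D_k\subseteq[K]\setminus\{k\}$.

**Assumption 1.** For every $k$, the joint distribution of column $k$ and the columns in $D_k$ is unchanged when any collection of the pairs $x_j^k$, $j\in\mathcal H^k$, is swapped.

Valid Fixed-X and Model-X group knockoff statistics have this invariance for column $k$ alone (Wang et al., 2023, Web Appendix C). Assumption 1 therefore holds whenever dataset $k$, including its knockoff randomness, is independent of the collection of datasets in $D_k$.

With independent patients and independently generated knockoffs, $D_k$ can list the datasets that share no patient with dataset $k$. The choice $D_k=\emptyset$ is always allowed. We say there is *no overlap* when $D_k=[K]\setminus\{k\}$ for all $k$.

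A *procedure* is any possibly randomized map from the array to a set $\widehat S\subseteq[M]$. It is *valid* if its FDR is at most $q$ for all null sets and all distributions satisfying Assumption 1.

## 3 Certified Simultaneous Knockoff Method

An OSFF uses one statistic that is antisymmetric in every dataset. We instead allow a separate antisymmetric function for each way in which a group can be null, and take the least favorable one.

### 3.1 Preliminaries

**Definition 3.1 (Odd family).** A bounded measurable function $h$ on $\mathcal X$ is *$k$-odd* if it depends only on $(x^k,x^{D_k})$ and $h\circ\sigma_k=-h$. An *odd family* consists of a $k$-odd function $h_{A,k}$ for each $A\in\mathcal A$ and $k\in A$. We write
$$m_h(x)=\min_{A\in\mathcal A}\sum_{k\in A}h_{A,k}(x).$$
The family is *elementary* if each $h_{A,k}$ has the form $\varphi-\varphi\circ\sigma_k$, with $\varphi$ a finite linear combination of indicators of rational boxes in $(x^k,x^{D_k})$.

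For $r=K$, an odd family is a list $h_1,\dots,h_K$, and $m_h=\min_kh_k$.

**Definition 3.2 (Score and library).** An odd family and a number $\lambda>\max_{A,k}\|h_{A,k}\|_\infty$ define the *score*
$$\psi(x)=\lambda\min_{A\in\mathcal A}\sum_{k\in A}\log\{1+h_{A,k}(x)/\lambda\}.$$
We write $\lambda_\psi$ for its value of $\lambda$. A *library* is a finite set of scores with weights $\pi_\psi>0$ of total at most one, fixed before seeing the data.

Enumerate the countably many scores given by elementary families with rational coefficients and integer $\lambda$. The *universal library* consists of the first $M$ of them, each with weight $1/M$.

**Definition 3.3 (Balanced function).** Let $\kappa>0$. Let $f:\mathcal X\to\mathbb R$ be possibly randomized, with finitely many possible values at each point. We call $f$ *$\kappa$-balanced* if, for all $x\in\mathcal X$, $A\in\mathcal A$ and $t>0$,
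$$\mathbb P\{f(\sigma_Bx)\ge t\}\le\kappa\,\mathbb P\{f(\sigma_Bx)\le-t\},$$
where $B$ is a uniformly random subset of $A$.

### 3.2 Algorithm

Fix a library, a number $\alpha\in(0,q)$ and a measurable function $u:\mathcal X\to[0,1]$. The *yield* of a selection is
$$U=\sum_{j\in\widehat S}u(x_j).$$
The default $u\equiv1$ counts discoveries. The *certified simultaneous (CS) knockoff* procedure has four steps.

- *Step 1: Knockoffs.* Construct group knockoffs in each dataset.

- *Step 2: Statistics.* Collect the pairs $x_j^k$.

- *Step 3: Certification.* For each score $\psi$ in the library, maximize $\sum_j\rho_ju(x_j)$ over $\rho\in[0,1]^M$ subject to
$$\sum_{j=1}^M\{\rho_j-\psi(x_j)\}_++\lambda_\psi K\log\frac1{\alpha\pi_\psi}\le(q-\alpha)\sum_{j=1}^M\rho_j.\tag{1}$$
This is a linear program. Keep the best solution over the library. If no program is feasible, select nothing.

- *Step 4: Selection.* Let $|\rho|=\sum_j\rho_j$ and $\rho_j'=\rho_j\lfloor|\rho|\rfloor/|\rho|$. In decreasing order of $u(x_j)$, give the groups consecutive half-open intervals of lengths $\rho'_j$, starting at zero. Draw $\xi$ uniformly on $[0,1)$, and select the groups whose intervals meet $\xi+\mathbb Z$. This is systematic sampling (Madow, 1949).

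With no overlap, a simpler *balanced filter* is also available. Choose $\kappa$-balanced functions $f_j$, which may depend on all the unordered pairs $\{Z_i^k,\widetilde Z_i^k\}$. Set $W_j=f_j(x_j)$, with any randomization independent across $j$. Let $N_\pm(t)=\#\{j:\pm W_j\ge t\}$. For $c\in\{0,1\}$, select
$$\widehat S_c=\{j:W_j\ge\tau\},\qquad\tau=\min\big\{t\in\{|W_j|:W_j\ne0\}:\kappa\,(c+N_-(t))\le qN_+(t)\big\},\tag{2}$$
with $\min\emptyset=\infty$.

## 4 Main results

To compare power, we take the rows to be independent draws from an arbitrary distribution $P$ on $\mathcal X$. FDR control does not require this model. We write $P\varphi=\int\varphi\,dP$ and assume $Pu>0$.

A *null part* of $P$ is a measure $\nu=\sum_{A\in\mathcal A}\nu_A\le P$, with $\nu_A\ge0$, such that the $(x^k,x^{D_k})$-marginal of $\nu_A$ is $\sigma_k$-invariant for every $k\in A$. For measurable $\rho:\mathcal X\to[0,1]$ and $0<a\le Pu$, define
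$$v(\rho)=\sup_{\nu}\nu\rho,\qquad\Lambda(a)=\inf\left\{\frac{v(\rho)}{P\rho}:P(u\rho)\ge a\right\},$$
where the supremum is over null parts. The function $\Lambda$ is nondecreasing and at most one. Finally, put
$$q^*=\inf_a\Lambda(a),\qquad a^*=\sup\{a:\Lambda(a)<q\},\qquad\sup\emptyset=0.$$

**Theorem 4.1.** *Fix any $r$ and any sets $D_1,\dots,D_K$.*

*(a) The CS knockoff procedure is valid for every $M$, every library, every $u$ and every $\alpha\in(0,q)$.*

*In the remaining parts, the rows are i.i.d. from $P$ and $0<a\le Pu$.*

*(b) If $\varepsilon=\sqrt{2\log(1/(aq))/(aM)}<1$, every valid procedure satisfies*
$$(1-\varepsilon)\,\Lambda\big((1-\varepsilon)a\big)\;\mathbb P(U\ge aM)\le q.$$
*With no overlap, this also holds for procedures required to control the FDR only when the columns are independent.*

*(c) Let $M\to\infty$. With the universal library and $\alpha=q/(M+1)$, the CS knockoff procedure has $\mathbb P(U\ge aM)\to1$ for every $a<a^*$. If $q\ne q^*$, every sequence of valid procedures has $\limsup\mathbb P(U\ge aM)<1$ for every $a>a^*$.*

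*(d) Let $r=K$, $\pi\in(0,1]$ and $\delta=\sqrt{K\log(1/(\alpha\pi))/(aM)}$. If $\Lambda(a)+\alpha+7\delta<q$, there is a score such that, for any library giving it weight at least $\pi$, the CS knockoff procedure satisfies*
$$\mathbb P\{U\ge(1-2\delta)aM-2\}\ge1-2\alpha.$$

Web Appendix B proves Theorem 4.1.

Part (c) says that, except possibly at the single level $q^*$, the largest yield any valid procedure can reliably deliver is $a^*M+o(M)$. One procedure delivers it for every $P$. The probability in the converse need not tend to zero, since a procedure may occasionally run at a higher level and otherwise select nothing.

Parts (b) and (d) are uniform in $P$, $K$ and the overlap pattern. With $q$ fixed and $\alpha=\pi=1/M$, their error terms vanish whenever $aM\gg K\log M$. The score in (d) depends on $P$, but the cost of searching over candidate scores is only logarithmic in their number.

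The theorem also covers true discoveries. Suppose that the rows and their null labels are drawn i.i.d., and let $u(x)$ be the posterior probability of a signal. The labels are independent given the array, so $\mathbb E(|\widehat S\setminus\mathcal H|-U)^2\le M/4$. Thus $a^*$ is then the optimal rate of true discoveries.

**Theorem 4.2.** *Suppose there is no overlap.*

*(a) Under Assumption 1, the balanced filter satisfies*
$$\mathbb E\left[\frac{|\widehat S_1\cap\mathcal H|}{|\widehat S_1|\vee1}\right]\le q,\qquad\mathbb E\left[\frac{|\widehat S_0\cap\mathcal H|}{|\widehat S_0|+\kappa/q}\right]\le q.$$

*(b) Suppose (2) is applied with one nonrandom function $f$ for all rows, and $f$ is not $\kappa$-balanced. For every $q\in(0,1)$, there are an $M$ and independent columns satisfying Assumption 1 for which $\widehat S_1$ has FDR above $q$.*

*(c) For i.i.d. rows and every $0<a<a^*$, there are $\kappa$ and a $\kappa$-balanced function for which $\widehat S_1$ has $\mathbb P(U\ge aM)\to1$.*

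Web Appendix C proves Theorem 4.2. The $j$th coordinate of an OSFF changes sign under each swap in row $j$ and is unaffected by swaps in other rows. It is therefore $1$-balanced, and part (a) contains both conclusions of the main theorem of Wang et al.

**Corollary 4.3.** *For $r=K$, $u\equiv1$ and any overlap pattern,*
$$q^*=\min\left\{1,\ \inf_T\frac{P(T=-1)}{P(T=1)}\right\}.$$
*The infimum is over $T=\min_kh_k$ with $P(T=1)>0$, where each $h_k$ is $k$-odd with values in $\{-1,0,1\}$.*

With no overlap, $T(x)=1$ implies $T(\sigma_kx)=-1$ for all $k$, so $T$ is $1$-balanced. At every level above $q^*$, the ordinary knockoff+ threshold applied to a suitable $T$ therefore selects a positive fraction of the groups.

For the last result, let $s_j^k$ be the sign of $Z_j^k-\widetilde Z_j^k$, with ties broken by independent fair coins.

**Proposition 4.4.** *Let $r=K$. Suppose that, given the unordered pairs, all signs are independent and their means $\mu_j^k$ satisfy $\prod_k|\mu_j^k|\le b<1$ for every $j$. Any procedure that controls the FDR at level $q$ for all independent columns satisfying Assumption 1 has*
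$$\mathbb P(\widehat S\ne\emptyset)\le q\,\frac{1+b}{1-b}.$$

Web Appendix D proves these two statements.

If every $|\mu_j^k|\le\mu<1$, the bound tends to $q$ exponentially fast in $K$, uniformly in $M$. The power loss noted by Wang et al. is therefore a feature of the problem itself.

The threshold is sharp. If every row has $\prod_k\mu_j^k=b$ and all magnitudes are equal, the knockoff+ ratio of the product statistic tends to $(1-b)/(1+b)$. That filter then makes selections with probability tending to one as soon as the bound exceeds one.

## 5 Examples

In these examples $q=0.2$, $u\equiv1$, and every pair is $(1,0)$ or $(0,1)$, so only signs carry information. Rows are i.i.d. Each row is a signal with probability $0.2$, and otherwise has $K$ independent fair signs.

**Example 1 (eight of sixteen independent datasets).** Let $K=16$ and $r=8$. Signals are positive in a fixed unknown set $I$ of eight datasets and have fair signs elsewhere.

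Let $\rho$ be the indicator that all signs in $I$ are positive. Every $A\in\mathcal A$ meets $I$, so $v(\rho)$ is at most the probability of exactly one negative sign in $I$. Thus
$$\frac{v(\rho)}{P\rho}\le\frac{8(0.8/256)}{0.2+0.8/256}<0.124.$$
Hence $a^*>0.2$. By parts (a) and (c) of Theorem 4.1, CS knockoffs find on average at least 80% of the signals in the limit, without knowing $I$.

The existing methods do much worse:

- An OSFF is symmetric in every row, and makes $O_P(1)$ selections.
- The joint mirror procedure can select only rows with sixteen positive signs, a fraction $1/256$ of the signals.
- The signal distribution is at most twice a null distribution, so any valid row-wise $p$-value has $\mathbb P(p\le t)\le1.2t$ and $\mathbb P(p>t)\ge0.8(1-t)$. The limiting Selective SeqStep+ ratio is then at least $2/3$ at every fixed cutoff, and the filter of Li et al. makes $O_P(1)$ selections.

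**Example 2 (the setting of Wang et al.).** Let $r=K$, with no overlap. Each sign of a signal is independently negative with probability $\theta/K$, where $\theta=0.201$.

Put $f=1$ on rows with zero or two negative signs, $f=-1$ on rows with one or three, and $f=0$ otherwise. This function is $1$-balanced, and as $K\to\infty$,
$$\frac{P(f=-1)}{P(f=1)}\to\frac{\theta+\theta^3/6}{1+\theta^2/2}<0.199.$$
For a large fixed $K$, the balanced filter therefore finds more than 80% of the signals as $M\to\infty$.

The corresponding joint mirror ratio tends to $\theta>q$. The ratios for an OSFF and for Li et al. are at least $2/3$. Magnitudes cannot improve the ordering, so all three make $O_P(1)$ selections. The margin over the joint mirror ratio is small, but it shows that none of the three is optimal even for independent datasets and $r=K$.

**Example 3 (two outcomes in each of four cohorts).** Let $r=K=8$, and let $D_k$ contain the six datasets from the other cohorts. Signals have eight positive signs.

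Let $h_k$ be the $k$th sign times the indicator that all signs in $D_k$ are positive. Then $T=\min_kh_k$ equals $1$ on one sign pattern and $-1$ on twelve. By Lemma A.2,
$$\Lambda\big(P(T=1)\big)\le\frac{12(0.8/256)}{0.2+0.8/256}<0.185.$$
Again CS knockoffs find at least 80% of the signals in the limit.

Now ignore the overlap pattern by taking $D_k=\emptyset$. Arrange the masses of $P$ around a circle and pair antipodal points. No sign pattern has mass above $1/2$, so this writes $P$ as a mixture of uniform distributions on two distinct patterns. Each of these has a fair sign in some coordinate, so $P$ is its own null part. By Lemma A.3, *every* procedure valid under unrestricted dependence selects nothing with probability at least $0.8$.

## 6 Discussion

The function $\Lambda$ describes what can be learned about shared signals from group knockoff summaries. It accounts for the required degree of replication and for the overlap between datasets. The CS knockoff procedure attains this limit asymptotically while controlling the FDR in finite samples.

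The results have limitations. Optimality is relative to the reported pairs and to Assumption 1, so patient-level data or further assumptions may allow more discoveries. The power bounds use i.i.d. rows, and we give no convergence rate for the universal library. The penalty in (1) is intended for studies with many discoveries, and we do not claim that CS knockoffs select more than GS knockoffs on every dataset. With a few dozen groups and independent sites, the balanced filter is the appropriate tool.

## Web Appendix A: Technical Lemmas

For each $j\in\mathcal H$, fix a set $A_j\in\mathcal A$ such that $j\in\mathcal H^k$ for all $k\in A_j$.

**Lemma A.1.** *Under Assumption 1, with probability at least $1-\alpha$, every score in the library satisfies*
$$\sum_{j\in\mathcal H}\psi(x_j)\le\lambda_\psi K\log\frac1{\alpha\pi_\psi}.$$

*Proof.* Fix a score and define the positive variables
$$E_k=\prod_{j\in\mathcal H:\,k\in A_j}\{1+h_{A_j,k}(x_j)/\lambda\}.$$
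Expand the product. Each nonconstant term depends only on column $k$ and the columns in $D_k$. It changes sign when we swap $x_j^k$ for one index $j$ appearing in it. By Assumption 1 it has mean zero, so $\mathbb EE_k=1$.

By the definition of $\psi$ and concavity of the logarithm,
$$\sum_{j\in\mathcal H}\psi(x_j)\le\lambda\sum_k\log E_k\le\lambda K\log\Big(\frac1K\sum_kE_k\Big).$$
By Markov's inequality, the average exceeds $1/(\alpha\pi_\psi)$ with probability at most $\alpha\pi_\psi$. Sum over the library. ∎

**Lemma A.2.** *For every measurable $\rho:\mathcal X\to[0,1]$,*
$$v(\rho)=\inf_hP(\rho-m_h)_+.$$
*The infimum may be taken over all odd families or only over elementary ones.*

*Proof.* For any null part and odd family, $\nu_Ah_{A,k}=0$ when $k\in A$. Hence
$$\nu\rho=\sum_A\nu_A\Big(\rho-\sum_{k\in A}h_{A,k}\Big)\le P(\rho-m_h)_+.$$

For the reverse inequality, let $\mathcal L$ be the set of $(\ell_A)\in L^\infty(P)^{\mathcal A}$ with $\ell_A\ge0$ and $\sum_A\ell_A\le1$. It is convex and weak-* compact. The elementary families form a vector space, which we give the supremum norm. Define
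$$F(\ell,h)=\sum_AP\Big[\ell_A\Big(\rho-\sum_{k\in A}h_{A,k}\Big)\Big].$$
The minimax theorem of Sion (1958) applies to a function that is affine and continuous in each argument on two convex sets, one of them compact. It gives $\sup_\ell\inf_hF=\inf_h\sup_\ell F$.

Pointwise maximization gives $\sup_\ell F=P(\rho-m_h)_+$. On the other side, $\inf_hF=-\infty$ unless each measure $\ell_AP$ integrates all elementary $k$-odd functions to zero, for every $k\in A$. Rational boxes determine finite measures, so this condition says exactly that the measures $\ell_AP$ form a null part $\nu$. In that case $F=\nu\rho$ for all $h$. Thus $\sup_\ell\inf_hF=v(\rho)$. ∎

**Lemma A.3.** *Let the rows be i.i.d. from $P$, let $\nu$ be a null part, and put $\ell=d\nu/dP$. Every valid procedure satisfies*
$$\mathbb E\left[\frac{\sum_{j\in\widehat S}\ell(x_j)}{|\widehat S|\vee1}\right]\le q.$$
*With no overlap, FDR control for independent columns suffices.*

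*Proof.* Generate i.i.d. pairs $(L_j,x_j)$ with
$$\mathbb P(L_j=A,\ x_j\in\cdot)=\nu_A,\qquad\mathbb P(L_j=\emptyset,\ x_j\in\cdot)=P-\nu.$$
The rows have distribution $P$. Given the labels, they are independent and satisfy Assumption 1 with $\mathcal H^k=\{j:k\in L_j\}$. For these null sets, $\mathcal H=\{j:L_j\ne\emptyset\}$.

The FDR given the labels is at most $q$, and so is its average. Given the array and the procedure's randomization, $L_j\ne\emptyset$ has probability $\ell(x_j)$. This proves the inequality.

With no overlap, $\nu_A$ is invariant under $\sigma_B$ for all $B\subseteq A$. Replace $x_j$ by $\sigma_{B_j}x_j$, with independent uniform subsets $B_j\subseteq L_j$. The joint distribution of labels and rows is unchanged. Given the labels and the original rows, the new columns are independent and satisfy Assumption 1. The same averaging applies. ∎

**Lemma A.4.** *Let $W_1,\dots,W_M$ be independent and finitely valued. Suppose that $\mathbb P(W_j\ge t)\le\kappa\mathbb P(W_j\le-t)$ for all $j\in\mathcal H$ and $t>0$. For $c\in\{0,1\}$, the threshold (2) satisfies*
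$$\mathbb E\left[\frac{\#\{j\in\mathcal H:W_j\ge\tau\}}{1+N_-(\tau)}\right]\le\kappa.$$

*Proof.* We may let $t$ in (2) range over the fixed finite set of all possible nonzero magnitudes, since this changes neither the selection nor the displayed ratio. Let $\tau_j$ be the threshold on this grid after $W_j$ is replaced by $+\infty$. It is independent of $W_j$.

If $W_j\ge\tau$, the replacement changes no count at any $t\le\tau$, so $\tau_j=\tau$. Write $N_-^{(j)}$ for the negative count without index $j$. Conditioning on the other coordinates gives, for $j\in\mathcal H$,
$$\mathbb E\frac{\mathbf 1\{W_j\ge\tau\}}{1+N_-(\tau)}\le\mathbb E\frac{\mathbf 1\{W_j\ge\tau_j\}}{1+N^{(j)}_-(\tau_j)}\le\kappa\,\mathbb E\frac{\mathbf 1\{W_j\le-\tau_j\}}{1+N^{(j)}_-(\tau_j)}.$$

Suppose that $W_j\le-\tau_j$, $W_i\le-\tau_i$ and $\tau_j\le\tau_i$. Both coordinates are then at most $-\tau_j$, so the two replacements give the same counts at $\tau_j$. It follows that $\tau_i=\tau_j$.

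Thus all nonzero terms in the last expectation share one threshold $t$. Each equals $1/N_-(t)$, and there are at most $N_-(t)$ of them. Summing over $j$ completes the proof. ∎

## Web Appendix B: Proof of the main theorem (Theorem 4.1)

We first record the properties of Step 4. Given the array, it selects exactly $\lfloor|\rho|\rfloor$ groups, and selects group $j$ with probability $\rho'_j$.

In each initial segment of the ordering, the number selected differs from the total interval length by less than one. Since $u(x_j)\in[0,1]$ is monotone in this ordering, summation by parts gives $|U-\sum_j\rho_j'u(x_j)|\le1$. Passing from $\rho$ to $\rho'$ removes total mass less than one. Therefore
$$U\ge\sum_j\rho_ju(x_j)-2.\tag{3}$$

**Part (a).** On the event of Lemma A.1, every $\rho$ satisfying (1) obeys
$$\sum_{j\in\mathcal H}\rho_j\le\sum_{j=1}^M\{\rho_j-\psi(x_j)\}_++\sum_{j\in\mathcal H}\psi(x_j)\le(q-\alpha)|\rho|.$$
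Given the array, the expected false discovery proportion is either zero or $\sum_{j\in\mathcal H}\rho_j/|\rho|$. Hence $\mathrm{FDR}\le(q-\alpha)+\alpha=q$.

**Part (b).** Let $p=\mathbb P(U\ge aM)$. Since $\Lambda\le1$, we may assume $p>q$. We convert the procedure into a function of a single row, using a change of measure that absorbs the random denominator $|\widehat S|$.

Put $Y=M/|\widehat S|$ on $\{U\ge aM\}$ and $Y=0$ elsewhere. On that event $1\le Y\le1/a$, so $y=\mathbb EY\ge p$. Let $\widetilde{\mathbb P}$ have density $Y/y\le1/(aq)$ with respect to $\mathbb P$.

Draw $J$ uniformly from $[M]$, independently of everything else. Let $w$ and $\rho$ be the densities with respect to $P$ of $\widetilde{\mathbb P}(x_J\in\cdot)$ and $\widetilde{\mathbb P}(x_J\in\cdot,\ J\in\widehat S)$. Then $0\le\rho\le w$, and for bounded $\varphi$,
$$P(\varphi\rho)=\frac1{yM}\,\mathbb E\Big[Y\sum_{j\in\widehat S}\varphi(x_j)\Big].$$
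Take $\varphi=1$, $\varphi=u$ and $\varphi=d\nu/dP$, using Lemma A.3 in the last case. We obtain
$$P\rho=p/y,\qquad P(u\rho)\ge a,\qquad\nu\rho\le q/y\ \text{ for every null part }\nu.\tag{4}$$

It remains to truncate $\rho$ at one. Under $\widetilde{\mathbb P}$, the array has Kullback–Leibler divergence at most $\log(1/(aq))$ from $P^{\otimes M}$. Divergence from a product measure is at least the sum of the marginal divergences. Convexity then gives
$$P(w\log w)\le M^{-1}\log(1/(aq))=a\varepsilon^2/2.$$
For $w\ge1$, Taylor's theorem gives $(w-1)^2/w\le2(w\log w-w+1)$, and the right side is nonnegative for all $w\ge0$. With $z=1-1/(w\vee1)$, it follows that $P(wz^2)\le a\varepsilon^2$.

Set $\bar\rho=\rho(1-z)$, which takes values in $[0,1]$. For $\varphi\in\{1,u\}$ we have $\varphi\rho\le w$ and $P(\varphi\rho)\ge a$. By the Cauchy–Schwarz inequality,
$$P(\varphi\rho)-P(\varphi\bar\rho)=P(\varphi\rho z)\le\sqrt{P(\varphi\rho)\,P(wz^2)}\le\varepsilon P(\varphi\rho).$$
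Together with (4), this gives $P(u\bar\rho)\ge(1-\varepsilon)a$ and
$$\Lambda\big((1-\varepsilon)a\big)\le\frac{v(\bar\rho)}{P\bar\rho}\le\frac{q/y}{(1-\varepsilon)p/y}=\frac q{(1-\varepsilon)p}.$$
Validity was used only through Lemma A.3, so the statement about independent columns also follows.

**Part (c).** Let $a<a^*$. There is a function $\rho$ with $P(u\rho)>a$ and $v(\rho)<qP\rho$. By Lemma A.2, some elementary family satisfies $P(\rho-m_h)_+<qP\rho$.

Approximate its coefficients by rationals and take a large integer $\lambda$. The resulting score is uniformly close to $m_h$, so we can fix a score with
$$P(\rho-\psi)_+<qP\rho.$$
This score belongs to the universal library for all large $M$, and its penalty in (1) is $O(\log M)$. By the law of large numbers, with probability tending to one the vector $\rho_j=\rho(x_j)$ is feasible and has objective at least $aM+2$. The maximizer does at least as well, and (3) gives the first claim.

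For the second claim, we show that $\Lambda(a')>q$ whenever $a^*<a'\le Pu$. This is immediate if $q<q^*$.

If $q>q^*$, choose $\rho_0$ with $\Delta=qP\rho_0-v(\rho_0)>0$. Choose $t\in(0,1)$ with $(1-t)a'>a^*$. If $\Lambda(a')\le q$, there is a $\rho$ with $P(u\rho)\ge a'$ and $v(\rho)-qP\rho<t\Delta$. Since $v$ is convex, $\rho_t=(1-t)\rho+t\rho_0$ satisfies
$$v(\rho_t)<qP\rho_t,\qquad P(u\rho_t)\ge(1-t)a'>a^*.$$
This contradicts the definition of $a^*$.

Now take $a'\in(a^*,a)$. Part (b) gives $\limsup\mathbb P(U\ge aM)\le q/\Lambda(a')<1$.

**Part (d).** Put $\beta=q-\alpha-7\delta$. Then $\beta>\Lambda(a)$ and $\delta<1/7$. By Lemma A.2, there are $\rho$ and $h_1,\dots,h_K$ with
$$P(u\rho)\ge a,\qquad Pg\le\beta P\rho,\qquad\text{where }g=(\rho-\min_kh_k)_+.$$
Truncating each $h_k$ to $[-1,1]$ preserves oddness and does not increase $g$. We may therefore assume $|h_k|\le1$ and $g\le2$.

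Let $\psi$ be the score of this family with $\lambda=1/\delta$. Put $\zeta=\rho-g=\min(\rho,m_h)\in[-1,1]$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$\psi\ge\delta^{-1}\log(1+\delta\zeta)\ge\zeta-\delta\zeta^2\ge\rho-g-\delta(\rho+g).$$
Thus $(\rho-\psi)_+\le(1+\delta)g+\delta\rho$.

Let $n=MP\rho\ge aM$. The penalty in (1) is at most $\delta aM\le\delta n$. Hence $\rho_j=\rho(x_j)$ is feasible whenever $\sum_jQ(x_j)\le-\delta n$, where
$$Q=(1+\delta)g-(q-\alpha-\delta)\rho.$$
This function satisfies
$$M\,PQ\le(\delta\beta-6\delta)n\le-5\delta n,\qquad Q\le3,\qquad M\,PQ^2\le\{2(1+\delta)^2+1\}n\le4n.$$
By Bernstein's inequality, feasibility fails with probability at most
$$\exp\left\{-\frac{(4\delta n)^2}{2(4n+4\delta n)}\right\}\le e^{-\delta^2aM}=(\alpha\pi)^K\le\alpha.$$
The Chernoff lower-tail bound for independent variables in $[0,1]$ gives
$$\mathbb P\Big\{\sum_j(u\rho)(x_j)<(1-2\delta)aM\Big\}\le e^{-2\delta^2aM}\le\alpha.$$
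Outside these two events, (3) gives the claim. ∎

## Web Appendix C: Proof of Theorem 4.2

**Part (a).** For each $j\in\mathcal H$, replace $x_j$ by $\sigma_{B_j}x_j$, with independent uniform subsets $B_j\subseteq A_j$. With no overlap, Assumption 1 implies that the distribution of the array is unchanged. The unordered pairs, and hence the functions $f_j$, are also unchanged.

Condition on the original array. The new $W_j$ are independent and finitely valued, and balance gives the tail condition of Lemma A.4.

If $\widehat S_1$ is nonempty, then $|\widehat S_1|\ge\kappa(1+N_-(\tau))/q$. If $\widehat S_0$ is nonempty, then $|\widehat S_0|+\kappa/q\ge\kappa(1+N_-(\tau))/q$, with its own threshold $\tau$. Both bounds now follow from Lemma A.4.

**Part (b).** Choose $x$, $A$ and $t$ such that
$$p=\mathbb P\{f(\sigma_Bx)\ge t\}>\kappa p',\qquad p'=\mathbb P\{f(\sigma_Bx)\le-t\}.$$
There is a point $x^\circ$ with $f(x^\circ)\ge t$, and a number $\theta>0$ with $\kappa p'<q(p+\theta)<p$.

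Take $n$ independent rows distributed as $\sigma_Bx$, null in the datasets of $A$. Add $\lfloor\theta n\rfloor$ rows equal to $x^\circ$, non-null in every dataset. The columns are independent and satisfy Assumption 1.

By the law of large numbers, $\kappa(1+N_-(t))\le qN_+(t)$ with probability tending to one. On this event, the filter selects all rows with $W_j\ge t$, and any further selections are null. Therefore $\liminf_n\mathrm{FDR}\ge p/(p+\theta)>q$.

**Part (c).** By Lemma A.2, choose $\rho$ and an odd family such that $P(u\rho)>a$ and $Pg<qP\rho$, where $g=(\rho-m_h)_+$. For $\kappa>\|g\|_\infty$, let
$$f(x)=\begin{cases}-1&\text{with probability }g(x)/\kappa,\\ \phantom{-}1&\text{with probability }\rho(x)\{1-g(x)/\kappa\},\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

For every $A$ we have $\rho\le g+\sum_{k\in A}h_{A,k}$. Each $h_{A,k}(\sigma_Bx)$ has mean zero when $B\subseteq A$ is uniform. Hence $\mathbb E\rho(\sigma_Bx)\le\mathbb Eg(\sigma_Bx)$, and $f$ is $\kappa$-balanced.

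For large $\kappa$, both $Pg<qP\{\rho(1-g/\kappa)\}$ and $P\{u\rho(1-g/\kappa)\}>a$ hold. By the law of large numbers, with probability tending to one the filter selects all rows with $W_j=1$ and has $U\ge aM$. ∎

## Web Appendix D: Proofs of Corollary 4.3 and Proposition 4.4

**Corollary 4.3.** Denote the right side by $\gamma$. For $\rho=\mathbf 1\{T=1\}$ we have $(\rho-T)_+=\mathbf 1\{T=-1\}$. Lemma A.2 and $q^*\le1$ give $q^*\le\gamma$.

Conversely, take any $\rho$ and any odd family. As in the proof of Theorem 4.1(d), we may assume $|h_k|\le1$. Write $m=m_h$.

For $t>0$, the functions $\operatorname{sign}(h_k)\mathbf 1\{|h_k|\ge t\}$ are $k$-odd. Their minimum equals $1$ exactly when $m\ge t$, and equals $-1$ exactly when $m\le-t$. Thus $P(m\le-t)\ge\gamma P(m\ge t)$. Integrating over $t$ gives $Pm_-\ge\gamma Pm_+$.

Since $\gamma\le1$,
$$P(\rho-m)_+=P(\rho-m_+)_++Pm_-\ge\gamma\{P(\rho-m_+)_++Pm_+\}\ge\gamma P\rho.$$
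Lemma A.2 gives $q^*\ge\gamma$. ∎

**Proposition 4.4.** Condition on the unordered pairs and consider one row. Let $p_+$ and $p_-$ be the probabilities that the product of its signs is $+1$ and $-1$. Independence gives $|p_+-p_-|\le b$, so both are positive.

We couple sign vectors $s^+$ and $s^-$, having these two conditional distributions, so that they differ in exactly one coordinate. Generate the coordinates in order, each from its conditional distribution given the earlier coordinates of the same vector. Stop at the first disagreement, which must occur because the total products differ. The remaining coordinates are now required to have the same product in both vectors. By independence they have the same conditional distribution, so we draw them identically.

With probability $2\min(p_+,p_-)$, declare the row null in the dataset where the vectors disagree, and use a fair coin to output $s^+$ or $s^-$. Otherwise, declare it non-null everywhere and output the vector with the more probable product. The row has its original distribution. Given its value, it is null with probability at least
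$$\frac{\min(p_+,p_-)}{\max(p_+,p_-)}\ge\frac{1-b}{1+b}.$$

Do this independently for all rows. Given everything except the final fair coins, the columns are independent and satisfy Assumption 1 for the declared null sets. Averaging the FDR guarantee, and then conditioning on the signs, gives
$$q\ge\mathbb E\left[\frac{|\widehat S\cap\mathcal H|}{|\widehat S|\vee1}\right]\ge\frac{1-b}{1+b}\,\mathbb P(\widehat S\ne\emptyset).\qquad∎$$
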